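# Entailment Certificates for Renamable Horn and Related Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Arias, Feigelson, Khardon and Servedio showed that renamable Horn CNF has no polynomial certificates when examples are assignments. They also showed that certificates made of assignments can be converted into certificates made of clauses. This paper asks whether their lower bound survives the change to clauses, and shows that it does not. Renamable Horn CNF and the larger class of q-Horn CNF have polynomial entailment certificates and are properly learnable from entailment in polynomial time. With assignments as examples, their certificate size is $\Theta(2^n)$, and they are as hard to learn as general CNF even with unrestricted hypotheses. Finally, the paper shows that the positive result does not extend to unit refutation complete CNF, another standard generalization of renamable Horn. For targets with $m$ clauses and hypotheses with $p$ clauses, that class has entailment certificate size $m^{\Theta(n/\log p)}$ throughout the range $n^2\le m\le p\le 2^{\varepsilon n}$.

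## 1 Introduction

This paper concerns exact learning with membership and equivalence queries (Angluin, 1988). For logical expressions the model has two standard forms. In *learning from interpretations* an example is an assignment, and in *learning from entailment* it is a clause. Horn CNF is learnable in polynomial time in both (Angluin, Frazier, and Pitt, 1992; Frazier and Pitt, 1993). The number of queries needed for proper learning is governed by the size of *certificates* (Hegedűs, 1995; Hellerstein et al., 1996).

Arias et al. (2004) construct polynomial certificates for monotone, unate and Horn CNF. Their Theorem 6.2 turns any interpretation certificate into an entailment certificate. Their Theorem 8.4 shows that renamable Horn CNF, in which the orientation of the variables is hidden, needs interpretation certificates of size $\frac13 2^{2n/3}$. The conversion does not carry lower bounds. Indeed, their hard function has three models and a short CNF, so a few clauses determine it completely. This suggests a question that appears not to have been considered: *is a hidden orientation still an obstacle when examples are clauses?*

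We show that it is not. Renamable Horn CNF has polynomial entailment certificates and a polynomial time proper learning algorithm. The same holds for q-Horn CNF (Boros, Crama, and Hammer, 1990), which contains both renamable Horn CNF and 2-CNF. The main difficulty is that, under a wrong orientation, the Horn consequences of the target may need exponentially many clauses, and the counterexamples need never expose the error. Our algorithm exposes it with membership queries. Horn learning has previously been extended in a different direction, to multivalued dependency formulas (Hermo and Ozaki, 2020).

For interpretations the obstacle is greater than was known. We raise the lower bound to $2^{n-2}-2$, which is optimal up to a constant factor. Certificate bounds concern only proper learning, and we show further that any learner for renamable Horn CNF gives a learner for all of CNF. Under cryptographic assumptions, the two models therefore differ for this class whatever efficiently evaluable hypotheses are allowed. A related hardness result, for learning Horn envelopes of arbitrary targets, is due to Blum et al. (2023).

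Finally, we consider unit refutation complete (URC) expressions (del Val, 1994), also known as SLUR expressions (Gwynne and Kullmann, 2014). Exponential lower bounds on the size of URC representations are known (Kučera and Savický, 2020). We determine the trade-off between hypothesis size and number of queries for this class, up to a constant in the exponent. The closest earlier work is that of Hellerstein et al. (2012), who give subexponential certificates for DNF and a lower bound of the same shape for learning DNF from equivalence queries alone. Our lower bound also allows membership queries on arbitrary clauses.

## 2 Preliminaries

### 2.1 Representation Classes

There are $n\ge1$ variables, and $\log$ denotes the base 2 logarithm. A set of literals with no complementary pair is a *clause* when read as a disjunction and a *partial assignment* when read as a conjunction. The empty clause is $\bot$. An *assignment* is a partial assignment with $n$ literals. Thus, in this paper, $x\cap y$ is the set of literals true in both $x$ and $y$.

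For a partial assignment $A$, let $\neg A$ be the clause of the complements of its literals, and write $A\to D$ for $\neg A\cup D$. Tautologies written in this way count as entailed and are omitted from expressions.

A clause $C$ is an *implicate* of $f$ if $f\models C$. It is *prime* if no proper subset of it is an implicate. The size of a CNF is its number of clauses. For a class $\mathcal R$, let $\mathcal R_m$ be the set of its expressions of size at most $m$. Let $|f|_{\mathcal R}$ be the least size of an expression for $f$ in $\mathcal R$, or $\infty$ if there is none.

A *valuation* $\beta$ gives each literal a weight in $\{0,\frac12,1\}$, with $\beta(\ell)+\beta(\neg\ell)=1$. It is an *orientation* if it does not use $\frac12$. A clause is *admissible* for $\beta$ if its total weight is at most 1. A CNF is *q-Horn* if all its clauses are admissible for some valuation, and *renamable Horn* if they are admissible for some orientation. Such a valuation or orientation can be found in polynomial time (Boros, Hammer, and Sun, 1994; Lewis, 1978). For these classes one can also find, in polynomial time, a model extending a given partial assignment if one exists (Boros, Crama, and Hammer, 1990).

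We say that $\beta$ *fits* $f$ if all prime implicates of $f$ are admissible. The following fact is standard.

**Lemma 2.1** *If all clauses of some CNF for $f$ are admissible for $\beta$, then $\beta$ fits $f$.*

**Proof:** Every prime implicate is derivable from the CNF by resolution (Quine, 1955). Resolving two admissible clauses on $\ell$ gives weight at most $(1-\beta(\ell))+(1-\beta(\neg\ell))=1$. ■

A *conflict* of $f$ is a partial assignment contained in no model of $f$. A clause is *active* at a partial assignment $\alpha$ if $\alpha$ makes none of its literals true and all but at most one of them false. Unit propagation repeatedly adds to $\alpha$ the unassigned literal of an active clause. A CNF is *URC* if unit propagation from each of its conflicts reaches a falsified clause.

We use the following covering description. Compare the trigger hypergraphs of Gwynne and Kullmann (2013).

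**Lemma 2.2** *A conjunction $F$ of implicates of $f$ is a URC representation of $f$ if and only if some clause of $F$ is active at each conflict of $f$.*

**Proof:** Necessity is immediate. For sufficiency, applying the condition to assignments gives $F\equiv f$. Every extension of a conflict is a conflict, so propagation from a conflict cannot stop before a clause is falsified. ■

Renamable Horn expressions are URC. If no clause is active at $\alpha$, then making every unassigned literal of weight 0 true gives a model.

### 2.2 Queries and Certificates

In learning from interpretations an assignment $x$ is positive for $f$ if $x\models f$. In learning from entailment a clause $C$ is positive if $f\models C$. As in Section 6 of Arias et al. (2004), all clauses are allowed as examples. A membership query returns the label of an example. An equivalence query either accepts a hypothesis equivalent to the target or returns an example on which they differ. Learning ends when a hypothesis is accepted.

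**Definition 2.1** *A* certificate *for $f$ against $\mathcal R_m$ is a set $Q$ of examples such that every $g\in\mathcal R_m$ differs from $f$ somewhere on $Q$. For $p\ge m$, let $CS_{\mathcal R}(m,p,n)$ be the least $q$ such that every $f$ with $|f|_{\mathcal R}>p$ has such a certificate of size at most $q$. Superscripts* int *and* ent *indicate the kind of example.*

Since $x\models f$ if and only if $f\not\models\neg x$, we have $CS^{\rm ent}\le CS^{\rm int}\le2^n$. Let $QC$ be the number of queries needed to learn $\mathcal R_m$ with hypotheses in $\mathcal R_p$.

**Theorem 2.3** (Hegedűs, 1995; Hellerstein et al., 1996) *In either model, $CS\le QC\le O((CS+1)\,mn)$.*

The upper bound uses the Halving Algorithm, and for entailment one point needs checking. The majority labelling of clauses may not come from any function. In that case it violates the rule "$C$ is entailed iff both $C\vee v$ and $C\vee\neg v$ are entailed" for some $C$ and $v$. These three clauses then serve as the certificate.

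## 3 Separated sequences

Throughout this section $f$ is any function and $\beta$ is any valuation. It is important that $\beta$ need not fit $f$.

Let $P$ be the set of literals of weight 1, and let $P(x)=P\cap x$. A *head* is an admissible clause with no literal of weight 0. It is therefore empty, a single literal of $P$, or one or two literals of weight $\frac12$. The number of heads is at most $H$, where $H=n+1$ for orientations and $H=2n^2+1$ in general. Every admissible clause has the form $A\to D$ with $A\subseteq P$ and $D$ a head. For $X\subseteq P$ define
$$K(X)=\{D\mid D\text{ is a head and } f\models X\to D\}.$$
This set is monotone in $X$ and can be computed with $H$ membership queries on clauses. An assignment $x$ falsifies an admissible implicate if and only if $x\not\models K(P(x))$.

**Definition 3.1** *A sequence $S=(x_1,\dots,x_r)$ of assignments is* separated *if*

1. *$x_i\not\models K(P(x_i))$ for all $i$, and*
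2. *$x_j\models K(P(x_i)\cap P(x_j))$ for all $i<j$.*

*Its hypothesis $h_S$ is the conjunction of the clauses $P(x_i)\to D$ with $i\le r$ and $D\in K(P(x_i))$.*

The hypothesis consists of at most $rH$ admissible implicates of $f$. The definition, and the procedure below, adapt to valuations the refinement step of the Horn algorithms of Angluin, Frazier, and Pitt (1992) and Frazier and Pitt (1993). For the invariant see also Arias and Balcázar (2011).

```
Update(S, x)
    if x ⊨ K(P(x_i) ∩ P(x)) for all i
        then append x to S
        else let i be the first index for which this fails
             obtain x' from x by flipping the literals in P(x) \ P(x_i)
             replace x_i with x'
```

**Lemma 3.1** *Let $S$ be separated, and suppose $x\models h_S$ and $x\not\models K(P(x))$. Then Update$(S,x)$ gives a separated sequence. If it replaces $x_i$ with $x'$, then $P(x')\subsetneq P(x_i)$.*

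**Proof:** The claim is clear if $x$ is appended. Suppose $x_i$ is replaced. Then $P(x')=P(x_i)\cap P(x)$, and $x'$ agrees with $x$ on literals of weight $\frac12$. Hence a head false in $x$ is false in $x'$, and a head true in both $x$ and $x_i$ is true in $x'$. The first of these facts gives condition 1 for $x'$.

If $P(x_i)\subseteq P(x)$, then $x\models h_S$ would give $x\models K(P(x_i))$, contrary to the choice of $i$. So $P(x')\subsetneq P(x_i)$.

Condition 2 persists for pairs $i<j$ by monotonicity of $K$. Now let $j<i$. The set $K(P(x_j)\cap P(x'))$ is contained in $K(P(x_j)\cap P(x))$, which $x$ satisfies by the choice of $i$. It is also contained in $K(P(x_j)\cap P(x_i))$, which $x_i$ satisfies. Therefore $x'$ satisfies it. ■

Let $C_{ij}=\neg(x_i\cap x_j)$. This is the largest clause falsified by both $x_i$ and $x_j$.

**Lemma 3.2** *Let $(x_1,\dots,x_r)$ be separated.*

*(a) For $i<j$, no implicate of $f$ contained in $C_{ij}$ is admissible.*

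*(b) If $f$ entails no $C_{ij}$ with $i<j$, then every CNF that agrees with $f$ on these clauses and on the clauses $\neg x_i$ has size at least $r$.*

**Proof:** (a) An admissible implicate $A\to D$ falsified by $x_i$ and $x_j$ has $A\subseteq P(x_i)\cap P(x_j)$. So $D\in K(P(x_i)\cap P(x_j))$ and $x_j\not\models D$, contradicting condition 2.

(b) By condition 1, $f$ entails each $\neg x_i$, so each $x_i$ falsifies a clause of the CNF. If $x_i$ and $x_j$ falsified the same clause, the CNF would entail $C_{ij}$. ■

Part (b) is the familiar bound from falsifying assignments that share no implicate. Hellerstein and Kletenik (2013) extract such assignments from the Horn algorithm. Part (a) is what will detect a wrong valuation.

## 4 Certificates for renamable Horn and q-Horn CNF

**Theorem 4.1** *Let $q_0=\binom{m+1}{2}+m+1$. Then*
$$CS^{\rm ent}_{\rm renHorn}(m,\;m(n+1),\;n)\le\max\{12n,\;q_0\},$$
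$$CS^{\rm ent}_{\rm qHorn}(m,\;m(2n^2+1),\;n)\le\max\{(n+1)^2,\;q_0\}.$$

**Proof:** Let $\mathcal R$ be either class, let $H$ be the corresponding bound on the number of heads, and suppose $|f|_{\mathcal R}>mH$.

*Case 1a. $\mathcal R$ is renamable Horn and no orientation fits $f$.* Following Lewis (1978), write the constraint $\beta(\ell)+\beta(\ell')\le1$ for each pair of literals that occur together in a prime implicate. These constraints form an unsatisfiable 2-CNF in $n$ variables. Its implication graph has paths from some variable to its negation and back (Aspvall, Plass, and Tarjan, 1979). So some set of at most $4n$ constraints is unsatisfiable.

For each pair $\ell,\ell'$ in this set choose a prime implicate $C$ containing it, and put $C$, $C\setminus\{\ell\}$ and $C\setminus\{\ell'\}$ in $Q$. Any $g$ agreeing with $f$ on $Q$ has a prime implicate inside $C$, and that implicate contains both $\ell$ and $\ell'$. Hence no orientation fits $g$, and $g\notin\mathcal R$ by Lemma 2.1.

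*Case 1b. $\mathcal R$ is q-Horn and no valuation fits $f$.* Allow real weights in $[0,1]$, still with $\beta(\ell)+\beta(\neg\ell)=1$. For each prime implicate, the weightings that give it total weight at most 1 form a convex subset of $\mathbb R^n$. These sets have no common point. Otherwise, rounding weights above $\frac12$ to 1 and weights below $\frac12$ to 0 would give a valuation that fits $f$.

By Helly's theorem, at most $n+1$ of the sets already have no common point. Put the corresponding clauses $C$ in $Q$, together with all $C\setminus\{\ell\}$ for $\ell\in C$. Each such $C$ is a prime implicate of any $g$ agreeing with $f$ on $Q$. So again $g\notin\mathcal R$.

*Case 2. Some $\beta$ of the appropriate kind fits $f$.* Start with the empty sequence $S$. While $S$ has length at most $m$, the expression $h_S$ is too small to represent $f$, so some model $x$ of $h_S$ falsifies $f$. This $x$ falsifies a prime implicate, which is admissible. We may therefore apply Update$(S,x)$.

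By Lemma 3.1 each position is replaced at most $n$ times, so we reach a separated sequence of length $m+1$. Since $\beta$ fits $f$, Lemma 3.2(a) shows that $f$ entails no $C_{ij}$. By Lemma 3.2(b) the clauses $\neg x_i$ and $C_{ij}$ form a certificate of size at most $q_0$. ■

## 5 Learning from entailment in polynomial time

The construction in Case 2 assumes that a fitting valuation is known. A learner could guess one and wait for a counterexample to refute the guess, but the wait can be exponential.

**Example 5.1** Consider the Horn expression
$$\bigwedge_{i=1}^k(a_i\to y_i)(b_i\to y_i)\;\wedge\;(y_1\cdots y_k\to\bot).$$
Its prime implicates are the binary clauses shown and the clauses $c_1\cdots c_k\to\bot$ with $c_i\in\{a_i,b_i,y_i\}$. Give weight 1 to $a_i$, $b_i$ and $\neg y_i$. A long clause is then admissible only if it uses at most one $y_i$. There are $2^k$ assignments that make all $y_i$ and exactly one of each pair $a_i,b_i$ true. Each falsifies an admissible implicate, but an admissible implicate excludes at most two of them. So every hypothesis made of fewer than $2^{k-1}$ admissible implicates has an admissible prime counterexample.

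The following algorithm avoids this by querying the clauses $C_{ij}$. For renamable Horn targets it chooses only orientations.

```
Learn
    Π ← ∅
    repeat                                            (one phase)
        choose β for which all clauses in Π are admissible
        S ← empty sequence
        loop
            ask an equivalence query with h_S; halt if it is accepted
            find a model x of h_S that falsifies the counterexample
            if x ⊨ K(P(x)) then C ← ¬x and leave the loop
            Update(S, x)
            if f ⊨ C_ij for some i < j then C ← C_ij and leave the loop
        add to Π a prime implicate of f contained in C
```

**Theorem 5.1** *Renamable Horn CNF and q-Horn CNF are properly learnable from entailment in deterministic polynomial time. For a target of size $m$, the hypotheses have size at most $m(n+1)$ and $m(2n^2+1)$ respectively. The numbers of equivalence queries are $O(mn^3)$ and $O(mn^4)$ respectively.*

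**Proof:** The set $\Pi$ contains only prime implicates of the target $f$, so a suitable $\beta$ exists by Lemma 2.1. Since $f\models h_S$, a counterexample is entailed by $f$ and not by $h_S$. Hence $x$ exists, and $x\not\models f$. By Lemma 3.1 the sequence is always separated.

Whenever an equivalence query is asked, $f$ entails no $C_{ij}$. Applying Lemma 3.2(b) to the target shows that $S$ then has length at most $m$. Each position is created once and replaced at most $n$ times. A phase therefore makes at most $m(n+1)+1$ equivalence queries.

When the loop is left, $C$ is an implicate that contains no admissible implicate. At the first exit this holds because $x\models K(P(x))$, and at the second it holds by Lemma 3.2(a). So the clause added to $\Pi$ is inadmissible. It has an inadmissible subset of at most three literals, or of two if $\beta$ is an orientation. That subset lies in no earlier member of $\Pi$, since those are admissible. There are thus $O(n^3)$ phases, or $O(n^2)$ for orientations.

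Both $\beta$ and $x$ are found in polynomial time by the algorithms cited in Section 2.1. A prime implicate inside $C$ is found by trying to delete each literal in turn. All other steps use polynomially many membership queries and polynomial time. ■

## 6 Lower bounds for interpretations

The results of this section rest on one construction. Giving a variable and its negation separate names is a standard reduction for learning without membership queries (Kearns et al., 1987). Membership queries defeat it, because they can set the two names inconsistently. We hide the inconsistent setting inside a block of equal variables. Such blocks also appear in the hard function of Arias et al. (2004).

**Definition 6.1** *Let $F$ be a CNF, $B$ a set of its variables, and $d\ge2$. Replace each $z\in B$ by a* block *$z_1,\dots,z_d$. The function $F^{B,d}$ is true if every block is constant and the corresponding assignment to the original variables satisfies $F$.*

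**Lemma 6.1** *Suppose $F$ has size $m$ and becomes Horn when all literals over $B$ are deleted. For each non-constant $c\in\{0,1\}^d$ there is a renamable Horn CNF $G_c$ of size at most $m+(d+1)|B|$ that agrees with $F^{B,d}$ on every assignment in which no block equals $c$.*

**Proof:** Choose $i,j$ with $c_i=0$ and $c_j=1$. In each block, join the positions where $c$ is 0 by a cycle of implications, do the same for the positions where $c$ is 1, and add $z_i\to z_j$. These clauses, at most $d+1$ in number, allow exactly the patterns $0^d$, $c$ and $1^d$. Add the clauses of $F$, with $\neg z$ replaced by $\neg z_i$ and $z$ replaced by $z_j$ for each $z\in B$. The result $G_c$ agrees with $F^{B,d}$ as claimed.

Give weight 1 to $z_t$ if $c_t=0$, to $\neg z_t$ if $c_t=1$, and to every variable outside the blocks. The implications in the cycles have weight 1. The literals $\neg z_i$ and $z_j$ have weight 0, so all remaining clauses are admissible too. ■

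**Theorem 6.2** *For $n\ge4$ and $p\ge m\ge n+1$, both renamable Horn CNF and q-Horn CNF satisfy*
$$2^{n-2}-2\le CS^{\rm int}(m,p,n)\le 2^n.$$

**Proof:** Let $F=(z\vee\neg a\vee b)\wedge(\neg z\vee a\vee\neg b)$ and $f=F^{\{z\},n-2}$. With $z_1$ in place of $z$, both clauses are prime implicates of $f$. Their weights add up to 3 under every valuation, so $f$ belongs to neither class.

Each $G_c$ is renamable Horn of size at most $n+1$. To exclude it, a certificate must contain an assignment whose block equals $c$. There are $2^{n-2}-2$ choices of $c$. ■

In the next theorem $\mathcal H$ is any class of hypotheses in which variables can be identified with one another in polynomial time, such as CNF or Boolean circuits.

**Theorem 6.3** *Renamable Horn CNF is learnable from interpretations in polynomial time with hypotheses in $\mathcal H$ if and only if general CNF is. The same equivalence holds for polynomial time prediction with membership queries.*

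**Proof:** Only one direction needs proof. Let $L$ learn renamable Horn CNF in polynomial time $T(n,m)$, and let $F$ be an unknown CNF of size at most $m$. We may assume that $m$ is known, by doubling. Let $B$ contain all the variables. Choose $d=O(\log(2mn))$ such that $2^d-2>nT'$, where $T'=T(nd,\,m+(d+1)n)$.

Run $L$ for $T'$ steps. Answer its membership queries according to $F^{B,d}$, using at most one query to $F$ for each. Given a hypothesis, identify the variables within each block and submit the result as a hypothesis for $F$. Stop if it is accepted. Otherwise expand the counterexample into constant blocks and return it to $L$.

Suppose no hypothesis is accepted. The membership queries contain at most $nT'$ block patterns, so some non-constant $c$ never occurs. All answers are then correct for the target $G_c$. Within $T'$ steps $L$ must therefore present a hypothesis equivalent to $G_c$. After identification this hypothesis is equivalent to $F$, a contradiction.

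For prediction, expand the random examples and the test example into constant blocks, and answer membership queries as above. This run does not depend on $c$. For a uniformly random non-constant $c$, it coincides with a run on $G_c$ except with probability at most $nT'/(2^d-2)$. Run $L$ with half the permitted error, and choose $d$ so that this probability is below the other half. ■

Two published results now apply. If there are one-way functions secure against polynomial size circuits, then CNF is predictable in polynomial time with membership queries only if it is predictable without them (Angluin and Kharitonov, 1995). If local pseudorandom generators of every polynomial stretch exist, in the sense of Daniely and Vardi (2021), then DNF, and by duality CNF, is not predictable in polynomial time without them. Since exact learning implies prediction with membership queries (Angluin, 1988), we obtain:

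**Corollary 6.4** *Under these two assumptions, renamable Horn CNF is not learnable from interpretations in polynomial time with any polynomially evaluable class of hypotheses.*

## 7 Certificates for URC expressions

We now turn to the second generalization of renamable Horn CNF. A *rule* is a pair $(A,D)$, where $A$ is a partial assignment and $D$ is a clause with at most one literal. A partial assignment $\alpha$ *triggers* the rule if $A\subseteq\alpha$ and $D\cap\alpha=\emptyset$. In that case $A\to D$ is active at $\alpha$.

Conversely, choosing one literal of a clause $C$ as $D$ gives at most $n$ rules with $(A\to D)=C$. The empty clause gives the single rule $(\emptyset,\bot)$. One of these rules is triggered wherever $C$ is active. In total there are at most $3^n(2n+1)<e^{3n}$ rules.

**Theorem 7.1** *For every integer $t\ge1$ and every integer $p\ge8mn^2\,3^{n/t}$,*
$$CS^{\rm ent}_{\rm URC}(m,p,n)\le20n^2(2mn)^t.$$

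**Proof:** Suppose $|f|_{\rm URC}>p$. Put $M=mn$, $\rho=\frac12 3^{-n/t}$ and $\eta=\rho/(2M)$. Then $\eta p\ge2n$.

There is a nonempty set $W$ of conflicts of $f$ such that every implicate is active at fewer than $\eta|W|$ of them. Otherwise we could greedily choose at most $p$ implicates that leave at most $3^n(1-\eta)^p<1$ conflicts without an active clause. By Lemma 2.2 this would contradict $|f|_{\rm URC}>p$.

The certificate has two parts. For the first, sample $3M$ members of $W$ independently. There are at most $(3^n+1)^m\le4^M$ expressions of size at most $m$. By a union bound, some sample $U$ has the following property: any such expression with an active clause at every member of $U$ has an active clause at half the members of $W$ or more. Let
$$Q_1=\{\neg\alpha\mid\alpha\in U\}.$$

The second part uses dependent random choice (see Fox and Sudakov, 2011). Call a rule *heavy* if the set $W'$ of members of $W$ that trigger it has size at least $|W|/(2M)$. Call a $t$-tuple *good* for this rule if its members lie in $W'$ and their intersection is contained in at least $\rho|W'|$ members of $W'$.

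Fix a partial assignment contained in fewer than $\rho|W'|$ members of $W'$. It is the intersection of a random $t$-tuple from $W'$ with probability at most $\rho^t$. Such a tuple therefore fails to be good with probability at most $3^n\rho^t\le\frac12$. A random tuple from $W$ is thus good with probability at least $\frac12(2M)^{-t}$.

Among $6n(2M)^t$ independent tuples, a given heavy rule has no good tuple with probability at most $e^{-3n}$. So we can fix a list of this length that has a good tuple for every heavy rule. Let
$$Q_2=\{\gamma\to D\mid \gamma\text{ is the intersection of a listed tuple},\ |D|\le1,\ D\cap\gamma=\emptyset\}.$$
Then $|Q_1\cup Q_2|\le3M+6n(2n+1)(2M)^t\le20n^2(2M)^t$.

Suppose a URC expression $g$ of size at most $m$ agrees with $f$ on $Q_1\cup Q_2$. The members of $U$ are conflicts of $g$, so $g$ has an active clause at each of them, and hence at half the members of $W$ or more. One of the at most $M$ rules of $g$, say $(A,D)$, is therefore heavy.

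Let $\gamma$ be the intersection of a listed tuple that is good for this rule. Then $A\subseteq\gamma$ and $D\cap\gamma=\emptyset$. So $\gamma\to D$ belongs to $Q_2$ and is entailed by $g$, hence by $f$. This implicate is active at every member of $W'$ containing $\gamma$. There are at least $\rho|W'|\ge\eta|W|$ such members, contradicting the choice of $W$. ■

## 8 A matching lower bound for URC expressions

We construct a short CNF that becomes URC only after many implicates are added. It also becomes URC after a few random clauses are added. These clauses need not be implicates, but any one model is very unlikely to violate them, so a small set of examples cannot detect them.

The construction needs an approximate counter with a linear number of variables. Linear size monotone circuits for approximate majority are known (see Hoory, Magen, and Pitassi, 2006). We give a direct proof of the form we need.

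**Lemma 8.1** *There is a constant $c_0\ge1$ with the following property. For every $N$ there is a Horn CNF $\Gamma$ with at most $c_0N$ clauses and at most $c_0N$ variables, $N$ of which are called inputs, such that*

1. *every model of $\Gamma$ has fewer than $N/2$ true inputs, and*
2. *every setting of the inputs with fewer than $N/4$ true extends to a model.*

**Proof:** Place the inputs on distinct leaves of a complete binary tree with $L$ leaves, where $N\le L<2N$. Let $\Delta_j=\frac1{24}(3/2)^j$. The *levels* of a node of height $j\ge1$ are the multiples of $\Delta_j$ in $[0,2^j]$. An input leaf has levels 0 and 1, and any other leaf has only level 0.

Introduce a variable $[v,r]$ for each positive level $r$ of each node $v$. At a leaf this variable is the input. Read $[v,0]$ as true. For a node $v$ of height $j$ with children $v',v''$, and all levels $r',r''$ of those children, include
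$$[v',r']\wedge[v'',r'']\to\big[v,\ \Delta_j\lfloor(r'+r'')/\Delta_j\rfloor\big].$$
Also include $[\mathrm{root},r]\to\bot$ for every level $r\ge N/4$. Each of the $L/2^j$ nodes of height $j$ contributes $O((16/9)^j)$ variables and clauses, for a total of $O(N)$.

For property 2, make $[v,r]$ true exactly when at least $r$ inputs below $v$ are true. For property 1, take a model with $w$ true inputs and add them up the tree, rounding as in the clauses. The resulting level $r$ at the root has $[\mathrm{root},r]$ true, so $r<N/4$. The total rounding loss is at most $\sum_{j\ge1}(L/2^j)\Delta_j\le L/8<N/4$. Hence $w<N/2$. ■

**Definition 8.1** *Let $k\ge4$, $b\ge2$ and $N=kb$. Arrange the inputs $a_{ij}$ of $\Gamma$ in $k$ rows of length $b$, and let $z$ be a new variable. The CNF $F_{k,b}$ has the clauses*

*(a) $z\wedge\bigwedge_{j'\ne j}a_{ij'}\to a_{ij}$ for all $i,j$;*

*(b) $\bigwedge_{i,j}a_{ij}\to\bot$;*

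*(c) $z\vee C$ for every clause $C$ of $\Gamma$.*

We regard $F_{k,b}$ as an expression in $n$ variables, some of which may be unused. Its models with $z$ false are the models of $\Gamma$. Its models with $z$ true are the assignments in which some input is false and no row has exactly one false input.

For $\sigma\in\{1,\dots,b\}^k$ let $\alpha_\sigma=\{a_{ij}\mid j\ne\sigma_i\}$. This partial assignment makes at least $N/2$ inputs true and leaves only one input open in each row. It is therefore a conflict.

**Lemma 8.2** *We have $|F_{k,b}|_{\rm URC}\ge e^{k/8}/n$. The same bound holds for $F_{k,b}^{\{z\},d}$, with $n$ its total number of variables.*

**Proof:** Let $(A,D)$ be a rule that is triggered by some $\alpha_\sigma$ and for which $A\to D$ is an implicate. We claim that $|A|\ge N/8$. Suppose not. Since $N\ge8$, we then have $|A|+1<N/4$.

*Case 1. $D$ is empty, is $z$, or is a literal over an input.* Make $z$ false. Make true exactly the inputs in $A$, together with $a_{ij}$ if $D=\neg a_{ij}$. By Lemma 8.1 this extends to a model, and the model falsifies $A\to D$.

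*Case 2. $D$ is $\neg z$ or a literal over any other variable.* Make $z$ and the inputs in $A$ true. Complete each row that has exactly $b-1$ true inputs, and make all other inputs false. Some row is incomplete because $|A|<N/2$. Every setting of the remaining variables gives a model, and one of these models falsifies $A\to D$.

Both cases are contradictions, so the claim holds. If $A$ has $A_i$ members in row $i$, the fraction of the $\alpha_\sigma$ that contain it is
$$\prod_i(1-A_i/b)\le e^{-|A|/b}\le e^{-k/8}.$$
So an implicate is active at a fraction at most $ne^{-k/8}$ of the $\alpha_\sigma$, and Lemma 2.2 gives the bound. For $F_{k,b}^{\{z\},d}$ the same proof applies, with $z$ standing for any member of its block. ■

**Lemma 8.3** *Let $S_1,\dots,S_R$ be sets of inputs such that each $\alpha_\sigma$ contains one of them. Then $g=F_{k,b}\wedge\bigwedge_r(S_r\to z)$ is URC.*

**Proof:** Suppose no clause of $g$ is active at $\alpha$. By Lemma 2.2 it suffices to extend $\alpha$ to a model of $g$.

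*Case 1. $\alpha$ assigns $z$.* Every clause has at most one positive literal other than $z$. A clause not yet satisfied has at least two unassigned literals, so one of them is negative. Making all unassigned variables false gives a model.

*Case 2. $\alpha$ does not assign $z$.* No clause $S_r\to z$ is active, so $\alpha$ contains no $S_r$ and hence no $\alpha_\sigma$. Some row therefore has at most $b-2$ true inputs. In a row with exactly $b-1$ true inputs the last input is unassigned, since otherwise a clause of type (a) would be active. Make these last inputs and $z$ true, and make all other unassigned variables false. This gives a model of $g$. ■

**Theorem 8.4** *There is a constant $\varepsilon>0$ such that, for all sufficiently large $n$ and all $n^2\le m\le p\le2^{\varepsilon n}$,*
$$CS^{\rm ent}_{\rm URC}(m,p,n)=m^{\Theta(n/\log p)}\qquad\text{and}\qquad CS^{\rm int}_{\rm URC}(m,p,n)=2^{\Theta(n)}.$$

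**Proof:** *Upper bound for entailment.* If $p<m^6$, the trivial bound $2^n\le m^{6n/\log p}$ suffices. Otherwise take $t=\lceil4n/\log p\rceil$. Then $3^{n/t}\le\sqrt p$ and $8mn^2\le m^3\le\sqrt p$. Theorem 7.1 gives the bound $m^{O(t)}$.

*Lower bound for entailment.* Let $k=\lceil16\ln p\rceil$ and $b=\lfloor(n-1)/(c_0k)\rfloor$. For small enough $\varepsilon$ we have $b\ge24$ and $b=\Theta(n/\log p)$. The function $f=F_{k,b}$ uses at most $n$ variables, and Lemma 8.2 gives $|f|_{\rm URC}\ge p^2/n>p$.

Put $u=m^{1/3}$ and $R=\lceil2uN\rceil$. Choose $S_1,\dots,S_R$ by leaving each input out of each set independently with probability $u^{-1/k}$. Let $g=f\wedge\bigwedge_r(S_r\to z)$. Since $N\le n\le\sqrt m$, the size of $g$ is $O(m^{5/6})$, which is at most $m$ for large $n$.

Each $\alpha_\sigma$ omits exactly $k$ inputs, so it contains a given $S_r$ with probability $1/u$. The probability that some $\alpha_\sigma$ contains none of the sets is at most $b^ke^{-2N}\le e^{-N}<\frac12$. By Lemma 8.3, $g$ is URC with probability greater than $\frac12$.

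Now fix a model $x$ of $f$. If $z$ is true in $x$, then $x\models g$. Otherwise $x$ has more than $N/2$ false inputs, and it violates $S_r\to z$ only if $S_r$ leaves out all of them. Hence
$$\Pr[x\not\models g]\le R\,u^{-N/(2k)}\le m^{1-b/6}.$$

Let $Q$ be any set of at most $\frac12m^{b/6-1}$ clauses. Those entailed by $f$ are entailed by $g$. For each of the others, fix a model of $f$ that falsifies it. With probability at least $\frac12$ all these models satisfy $g$, and then $g$ agrees with $f$ on $Q$. So some URC expression of size at most $m$ agrees with $f$ on $Q$. Every certificate therefore has more than $\frac12m^{b/6-1}\ge m^{b/12}$ members.

*Interpretations.* Take $b=2$, $k=\lfloor n/(4c_0)\rfloor$ and $d=\lfloor n/2\rfloor$. Let $f=F_{k,2}^{\{z\},d}$, which uses at most $n$ variables. For small enough $\varepsilon$, Lemma 8.2 gives $|f|_{\rm URC}>2^{\varepsilon n}$.

Deleting the literals over $z$ makes $F_{k,2}$ Horn, so Lemma 6.1 applies. Each $G_c$ has size $O(n)$ and is renamable Horn, hence URC. As in Theorem 6.2, a certificate needs at least $2^d-2$ assignments. The upper bound $2^n$ is trivial. ■

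By Theorem 2.3 the same bounds hold for query complexity. In particular:

**Corollary 8.5** *Let $m\ge n^2$ be polynomial in $n$. Properly learning URC expressions of size $m$ from entailment, with any polynomial bound $p\ge m$ on hypothesis size, takes $2^{\Theta(n)}$ queries. The least simultaneous bound on hypothesis size and number of queries is $2^{\Theta(\sqrt{n\log n})}$.*

## 9 Conclusion

The cost of a hidden orientation depends on the kind of example. With clauses, the orientation can be found during learning at polynomial cost. With assignments, hiding it makes Horn CNF as hard to learn as general CNF. The positive result extends to q-Horn expressions but not to URC expressions. The table collects the certificate bounds.

| Class | Interpretations | Entailment |
|---|---|---|
| renamable Horn | $\Theta(2^n)$ * (Th. 6.2) | $O(m^2+n)$ for $p=m(n+1)$ (Th. 4.1) |
| q-Horn | $\Theta(2^n)$ * (Th. 6.2) | $O(m^2+n^2)$ for $p=m(2n^2+1)$ (Th. 4.1) |
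| URC | $2^{\Theta(n)}$ ** (Th. 8.4) | $m^{\Theta(n/\log p)}$ ** (Th. 8.4) |

\* For $p\ge m\ge n+1$.

\*\* For $n^2\le m\le p\le2^{\varepsilon n}$.

Two questions remain. Our algorithm discards its sequence whenever it changes orientation, and we do not know whether renamable Horn CNF can be learned in polynomial time with the $O(mn)$ equivalence queries that suffice for Horn CNF. Also, Theorem 8.4 concerns URC hypotheses. It leaves open whether URC targets can be learned from entailment in polynomial time with hypotheses of another kind.

## References

Angluin, D. 1988. Queries and concept learning. *Machine Learning*, 2(4):319–342.

Angluin, D., M. Frazier, and L. Pitt. 1992. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164.

Angluin, D. and M. Kharitonov. 1995. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355.

Arias, M. and J. L. Balcázar. 2011. Construction and learnability of canonical Horn formulas. *Machine Learning*, 85(3):273–297.

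Arias, M., A. Feigelson, R. Khardon, and R. A. Servedio. 2004. Polynomial certificates for propositional classes. Technical Report 2004-8, Tufts University. Journal version in *Information and Computation*, 204, 2006. Theorem numbers refer to the report.

Aspvall, B., M. F. Plass, and R. E. Tarjan. 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123.

Blum, S., R. Koudijs, A. Ozaki, and S. Touileb. 2023. Learning Horn envelopes via queries from large language models. arXiv:2305.12143.

Boros, E., Y. Crama, and P. L. Hammer. 1990. Polynomial-time inference of all valid implications for Horn and related formulae. *Annals of Mathematics and Artificial Intelligence*, 1:21–32.

Boros, E., P. L. Hammer, and X. Sun. 1994. Recognition of q-Horn formulae in linear time. *Discrete Applied Mathematics*, 55:1–13.

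Daniely, A. and G. Vardi. 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of the Conference on Learning Theory*. arXiv:2101.08303.

del Val, A. 1994. Tractable databases: How to make propositional unit resolution complete through compilation. In *Proceedings of the Conference on Principles of Knowledge Representation and Reasoning*.

Fox, J. and B. Sudakov. 2011. Dependent random choice. *Random Structures and Algorithms*, 38:68–99.

Frazier, M. and L. Pitt. 1993. Learning from entailment: An application to propositional Horn sentences. In *Proceedings of the International Conference on Machine Learning*, pages 120–127.

Gwynne, M. and O. Kullmann. 2013. Trading inference effort versus size in SAT knowledge compilation. arXiv:1310.5746.

Gwynne, M. and O. Kullmann. 2014. Generalising unit-refutation completeness and SLUR via nested input resolution. *Journal of Automated Reasoning*, 52:31–65.

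Hegedűs, T. 1995. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of the Conference on Computational Learning Theory*, pages 108–117.

Hellerstein, L. and D. Kletenik. 2013. On the gap between ess(f) and cnf_size(f). *Discrete Applied Mathematics*, 161:19–27.

Hellerstein, L., D. Kletenik, L. Sellie, and R. A. Servedio. 2012. Tight bounds on proper equivalence query learning of DNF. In *Proceedings of the Conference on Learning Theory*. arXiv:1111.1124.

Hellerstein, L., K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. 1996. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862.

Hermo, M. and A. Ozaki. 2020. Exact learning: On the boundary between Horn and CNF. *ACM Transactions on Computation Theory*, 12(1).

Hoory, S., A. Magen, and T. Pitassi. 2006. Monotone circuits for the majority function. In *Proceedings of APPROX-RANDOM*.

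Kearns, M., M. Li, L. Pitt, and L. Valiant. 1987. On the learnability of Boolean formulae. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 285–295.

Kučera, P. and P. Savický. 2020. Bounds on the size of PC and URC formulas. arXiv:2001.00819.

Lewis, H. R. 1978. Renaming a set of clauses as a Horn set. *Journal of the ACM*, 25(1):134–135.

Quine, W. V. 1955. A way to simplify truth functions. *American Mathematical Monthly*, 62:627–631.
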